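# On Coupling and the Robustness of Removal-Based Feature Attributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Removal-based attribution methods score features by hiding them from a model and recording how the prediction responds. Lin, Covert and Lee bounded how far these scores can move when the input or the model is perturbed, using seven lemmas and a matrix representation of the methods. We derive both of their main theorems from one pointwise inequality, with the same constants and no further assumptions. The idea is to fill in the hidden features of the two inputs with identical values as often as possible. The proof is self-contained and takes three short paragraphs. As a supplement, we show that for Shapley and Banzhaf values the factor $\sqrt d$ in these bounds, where $d$ is the number of features, can be replaced by an absolute constant.

## 1 Introduction

Feature attributions are a standard way to inspect the predictions of a machine learning model. Many popular methods, including Occlusion [15], SHAP [9] and RISE [13], are *removal-based* [1]: they evaluate the model with some features hidden and summarize the results in one score per feature. The scores are useful only if insignificant changes leave them nearly intact.

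This cannot be taken for granted. For example, Ghorbani et al. [2] altered gradient-based explanations substantially with barely visible changes to an image. For removal-based methods, Lin, Covert and Lee [6] proved guarantees that cover two kinds of perturbation, three ways of removing features and four ways of summarizing. This leads to our question: *can one short argument account for all of these guarantees?* We give such an argument by making the original and the perturbed explanation share their randomness.

**Related work.** The theorems reproved here are those of [6], and we know of no other proof of their full statements. The closest partial result is by Khan et al. [4], who treat input perturbations when hidden features are set to zero. The last step of our proof, which bounds one score at a time by averaging, is their argument. Miroshnikov et al. [10] study model perturbations in mean square over the data, and obtain a dimension-free bound for conditional Shapley values in that sense. The bounds considered here hold at each input.

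Our one tool is the classical maximal coupling [7], which we prove below. Couplings and Wasserstein distances have been used before in the analysis of Shapley values for training data [3, 8].

Our supplementary result combines Owen's integral formula [12] with a standard identity from biased Fourier analysis [11, §8.4]. Its Banzhaf case is essentially the spectral norm bound of Wang and Jia [14]. Related dimension-free constants appear in the analysis of Shapley value estimators [5].

**Contribution.** (1) We prove Theorem 1, Theorem 2 and Corollary 1 of [6] at once, using none of the results of that paper. One pointwise inequality replaces its three integral estimates, and no operator norm is needed. (2) In a separate argument, on which (1) does not depend, we remove the factor $\sqrt d$ for Shapley and Banzhaf values.

## 2 Background

This section recalls the setting of [6].

### 2.1 Notation

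A model is a measurable function $f:\mathbb R^d\to\mathbb R$. For $S\subseteq[d]=\{1,\dots,d\}$, let $\bar S$ be the complement of $S$ and let $x_S$ be the corresponding subvector of $x$. The point $(x_S,z)$ equals $x$ on $S$ and $z$ on $\bar S$. Random objects are set in bold. The data distribution $p$ has support $\mathcal X$, and the inputs to be explained belong to $\mathcal X$.

The total variation distance is $d_{TV}(q,q')=\frac12\int|q-q'|$. Here we identify two distributions with their densities relative to any common dominating measure, such as their sum.

### 2.2 Removal-based feature attributions

**Feature removal.** Hidden features are filled in at random, and the prediction is averaged:

$$f(x_S)=\mathbb E\,f(x_S,\mathbf z),\qquad \mathbf z\sim q_{S,x}.\tag{1}$$

These expectations are taken to be finite, so that the attributions are defined. There are three choices for $q_{S,x}$:

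- (Baseline) The point mass at $b_{\bar S}$, for a fixed $b\in\mathbb R^d$.
- (Marginal) The distribution $p(\mathbf x_{\bar S})$.
- (Conditional) The distribution $p(\mathbf x_{\bar S}\mid x_S)$.

The first two do not depend on $x$. As in [6], conditional samples are understood to stay in the support: for $x\in\mathcal X$ we have $(x_S,\mathbf z)\in\mathcal X$ almost surely.

**Summary technique.** The score of feature $i$ is

$$\phi_i(f,x)=\mathbb E\,f(x_{\mathbf T\cup\{i\}})-\mathbb E\,f(x_{\mathbf T}),\tag{2}$$

where $\mathbf T$ is a random subset of $[d]\setminus\{i\}$:

- (Leave-one-out) $\mathbf T$ is all of $[d]\setminus\{i\}$.
- (Banzhaf) $\mathbf T$ is uniform.
- (Shapley) The size of $\mathbf T$ is uniform on $\{0,\dots,d-1\}$, and $\mathbf T$ is uniform given its size. A set of size $k$ thus has the usual weight $\frac1d\binom{d-1}{k}^{-1}$.
- (Mean when included) $\mathbf T$ is uniform, and the second term of (2) is omitted.

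### 2.3 Problem formulation

We wish to bound $\|\phi(f,x)-\phi(f',x')\|_2$ in terms of

$$\delta=\|x-x'\|_2\qquad\text{and}\qquad \varepsilon=\sup_{y\in D}|f(y)-f'(y)|.$$

The domain is $D=\mathbb R^d$ for baseline and marginal removal, and $D=\mathcal X$ for conditional removal. In every case, the filled-in points in (1) lie in $D$ almost surely. We also write $\delta_S=\|x_S-x'_S\|_2$, so that $\delta_S\le\delta$.

## 3 Preliminary results

The assumptions are those of [6].

**Assumption 1.** *$|f(y)-f(y')|\le L\|y-y'\|_2$ for all $y,y'\in\mathbb R^d$.*

**Assumption 2.** *$|f(y)|\le B$ for all $y\in\mathbb R^d$.*

**Assumption 3.** *$d_{TV}\big(p(\mathbf x_{\bar S}\mid x_S),\,p(\mathbf x_{\bar S}\mid x'_S)\big)\le M\|x_S-x'_S\|_2$ for all $S$, $x_S$ and $x'_S$.*

We need one classical fact. All proofs appear in the appendices.

**Lemma 1 (maximal coupling).** *Given two distributions $q,q'$ on $\mathbb R^k$, one can draw $\mathbf z\sim q$ and $\mathbf z'\sim q'$ jointly so that $\mathbb P(\mathbf z\ne\mathbf z')\le d_{TV}(q,q')$.*

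Under Assumption 3, then, $x$ and $x'$ can be given the same replacement values except with probability at most $M\delta$.

## 4 Feature attribution robustness: main results

The first result treats both kinds of perturbation together.

**Theorem 1.** *Under Assumptions 1–3, for any second model $f'$ and all $x,x'\in\mathcal X$,*

$$\|\phi(f,x)-\phi(f',x')\|_2\le h\cdot(g\,\delta+\varepsilon),$$

*where*

$$g=\begin{cases}L&\text{for baseline or marginal removal,}\\ L+2BM&\text{for conditional removal,}\end{cases}$$

$$h=\begin{cases}2\sqrt d&\text{for Shapley, Banzhaf or leave-one-out,}\\ \sqrt d&\text{for mean when included.}\end{cases}$$

*Assumptions 2 and 3 are needed only for conditional removal. When $x=x'$, the bound $h\varepsilon$ holds without any of the three assumptions.*

The case $f'=f$ is Theorem 1 of [6], and the case $x'=x$ is Theorem 2 of [6]. The general case is Corollary 1 of [6].

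The proof shows where each constant comes from. If the two inputs receive the same replacement values, the outputs of $f$ differ by at most $L\delta$. If they do not, which has probability at most $M\delta$, the outputs differ by at most $2B$. Switching to $f'$ adds at most $\varepsilon$.

With one more argument, the factor $h$ can be improved for two of the summary techniques.

**Theorem 2.** *In the setting of Theorem 1,*

$$\|\phi(f,x)-\phi(f',x')\|_2\le\begin{cases}\sqrt2\,g\,\delta+2\varepsilon&\text{for Banzhaf,}\\ 2g\,\delta+\pi\varepsilon&\text{for Shapley.}\end{cases}$$

**Remark 1.** For the other two techniques, the bound $h\varepsilon$ is attained. Take baseline $b=0$, inputs $x=x'=(1,\dots,1)$ and $f'=0$. For mean when included, $f=1$ gives every feature the score $1$. For leave-one-out, $f(y)=1-2\min(1,\|y-x\|_2)$ gives every feature the score $2$. In both examples $\varepsilon=1$.

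## 5 Discussion

The proof in [6] is also elementary, so the simplification lies in the number of estimates, cases and auxiliary objects. The table compares the two proofs, with (3) denoting the pointwise inequality in Appendix A. We do not count the spectral norm calculations of [6], which its main theorems do not use.

| Step | Proof in [6] | Proof here |
|---|---|---|
| Input change, baseline or marginal | An integral estimate (Lemma 1) | First term of (3) |
| Input change, conditional | A second integral estimate, with a cross term added and subtracted (Lemmas 2–3) | Coupling, which adds the second term of (3) |
| Model change | A third integral estimate, split over a subdomain and specialized twice (Lemmas 4–6) | Third term of (3) |
| Summary technique | A $d\times2^d$ matrix, a mixed norm and Hölder's inequality (Proposition 1, Lemma 7) | Averaging, as in [4] |
| Conclusion | Separate proofs of two theorems and a corollary | Special cases of one bound |

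The argument also accepts other couplings, which helps when Assumption 3 fails. In the synthetic experiment of [6], the features are jointly Gaussian with standard marginals. They are independent except for a correlation $\rho$ between the first two. The conditional bound of [6] is infinite at $\rho=1$.

For this distribution, suppose that $S$ contains exactly one of the first two features, say $j$. Obtain $\mathbf z'$ from $\mathbf z$ by shifting the other one by $\rho(x'_j-x_j)$. For all other $S$, take $\mathbf z'=\mathbf z$. The filled-in points are then at most $\sqrt{1+\rho^2}\,\delta_S$ apart. Both theorems therefore hold with $g=L\sqrt{1+\rho^2}$, including at $\rho=1$.

Like the original results, ours depend on global constants and may be conservative for a given model and input. We do not claim that the constants in Theorem 2 are optimal.

## A Proofs: robustness to input and model perturbations

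This appendix contains the entire proof of the main theorems of [6].

**Lemma 1 (restated).** *One can draw $\mathbf z\sim q$ and $\mathbf z'\sim q'$ jointly so that $\mathbb P(\mathbf z\ne\mathbf z')\le\tau$, where $\tau=d_{TV}(q,q')$.*

*Proof.* The overlap $r=\min(q,q')=\frac12(q+q'-|q-q'|)$ has mass $1-\tau$. With probability $1-\tau$, draw a single value $\mathbf z=\mathbf z'$ from $r/(1-\tau)$. Otherwise, draw $\mathbf z$ and $\mathbf z'$ independently from $(q-r)/\tau$ and $(q'-r)/\tau$. A branch of probability zero is omitted. The resulting densities are $r+(q-r)=q$ and $r+(q'-r)=q'$. ∎

**Theorem 1 (restated).** *$\|\phi(f,x)-\phi(f',x')\|_2\le h\cdot(g\,\delta+\varepsilon)$.*

*Proof.* Fix $S$, and draw $\mathbf z\sim q_{S,x}$ and $\mathbf z'\sim q_{S,x'}$ as in Lemma 1. The values of $f$ at $(x_S,\mathbf z)$ and $(x'_S,\mathbf z')$ differ by at most $L\delta_S$ if $\mathbf z=\mathbf z'$, and by at most $2B$ otherwise. Replacing $f$ by $f'$ at the second point, which lies in $D$, costs at most $\varepsilon$. So almost surely

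$$|f(x_S,\mathbf z)-f'(x'_S,\mathbf z')|\;\le\;L\delta_S+2B\cdot\mathbb I\{\mathbf z\ne\mathbf z'\}+\varepsilon.\tag{3}$$

The event $\mathbf z\ne\mathbf z'$ has probability zero for baseline and marginal removal, and at most $M\delta_S$ for conditional removal. Taking expectations gives

$$|f(x_S)-f'(x'_S)|\;\le\;g\,\delta_S+\varepsilon\;\le\;g\,\delta+\varepsilon.\tag{4}$$

Each term in (2) is an average of these predictions with fixed weights, so it also moves by at most $g\delta+\varepsilon$. Each of the $d$ scores has two such terms, or one for mean when included. The Euclidean norm of the change is therefore at most $2\sqrt d\,(g\delta+\varepsilon)$ or $\sqrt d\,(g\delta+\varepsilon)$, respectively. ∎

The claims about which assumptions are needed can be read off (3). Assumptions 2 and 3 enter only through the second term, which is absent whenever $q_{S,x}=q_{S,x'}$. If $x=x'$, the two filled-in points coincide, so the first term is absent too.

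## B Proofs: dimension-free bounds

**Theorem 2 (restated).** *$\|\phi(f,x)-\phi(f',x')\|_2$ is at most $\sqrt2\,g\delta+2\varepsilon$ for Banzhaf values, and at most $2g\delta+\pi\varepsilon$ for Shapley values.*

*Proof.* Put $u(S)=f(x_S)-f'(x'_S)$. For $0<t<1$, let $\mathbf S\subseteq[d]$ contain each feature independently with probability $t$, and define

$$\psi_i(t)=\mathbb E\big[u(\mathbf S\cup\{i\})-u(\mathbf S\setminus\{i\})\big].$$

For Banzhaf values, the change in attributions is $\psi(1/2)$. For Shapley values it is $\int_0^1\psi(t)\,dt$. This is Owen's formula [12], and it follows from

$$\int_0^1t^k(1-t)^{d-1-k}\,dt=\frac1d\binom{d-1}{k}^{-1}.$$

The variables $\boldsymbol\chi_i=(\mathbb I\{i\in\mathbf S\}-t)/\sqrt{t(1-t)}$ are independent with mean zero and variance one, hence orthonormal. Conditioning on whether $i\in\mathbf S$ gives

$$\mathbb E[u(\mathbf S)\boldsymbol\chi_i]=\sqrt{t(1-t)}\,\psi_i(t).$$

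We now apply Bessel's inequality, and then the first bound in (4) with the triangle inequality in $L^2$. Since $\mathbb E\,\delta_{\mathbf S}^2=t\delta^2$, we obtain

$$\sqrt{t(1-t)}\,\|\psi(t)\|_2\le\big(\mathbb E\,u(\mathbf S)^2\big)^{1/2}\le g\,\delta\sqrt t+\varepsilon.$$

Hence

$$\|\psi(t)\|_2\le\frac{g\,\delta}{\sqrt{1-t}}+\frac{\varepsilon}{\sqrt{t(1-t)}}.$$

At $t=1/2$ the right side equals $\sqrt2\,g\delta+2\varepsilon$, which proves the Banzhaf bound. Its integral over $(0,1)$ is $2g\delta+\pi\varepsilon$, which proves the Shapley bound because $\|\int\psi\|_2\le\int\|\psi\|_2$. ∎
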